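\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Rk}{Rk}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Packet lengths of linear coset coding schemes with prescribed leakage on wire-tap networks}
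\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative generalized matrix weights measure the worst case of the information that a nested pair of $\F_q$-linear matrix codes leaks on a wire-tap network. However, they do not say which leakage functions can occur, nor how long the packets must be to obtain a given one. In this work, we show that every nonzero monotone integer function on the subspaces of $\F_q^n$ that vanishes at zero occurs, and we bound the packet length that linear pairs need in order to prescribe the leakage to all adversaries with at most $\mu$ links. For one-symbol messages and $\mu\le n/3$, the worst-case packet length is $q^{\mu(n-\mu)/2}$ up to a factor $q^{O(\mu)}n^{O(1)}$. For $\mu=n$, its exponent lies between $n^2/8$ and $4n^2/27$, up to lower order terms. For suitably long messages, $O(n^6q^{\mu^2/4+1})$ packet symbols per message symbol suffice. Our main result is that the quadratic exponent is nearly necessary: in fixed characteristic, some access structures force every linear pair to use $2^{\mu^{2-o(1)}}$ packet symbols per message symbol, whatever the message length. The known bounds for secret sharing among $\mu$ parties give only $2^{\Omega(\mu)}$.
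\end{abstract}

\section{Introduction}

Information leakage to a wire-tapper on a linearly coded network \cite{ahlswede} was first studied in \cite{cai}. Coset coding with rank-metric codes was later shown in \cite{silva} to give security that does not depend on the network code, and the worst-case leakage of such schemes was expressed in \cite{kurihara} by relative generalized rank weights. Those codes are linear over $\F_{q^m}$, where $m$ is the packet length. Mart\'inez-Pe\~nas and Matsumoto \cite{source,extended} passed to all $\F_q$-linear pairs of codes in $\F_q^{m\times n}$. They computed the leakage as a function of the subspace of $\F_q^n$ observed by the adversary, and summarized its worst case by relative generalized matrix weights (RGMWs).

This function was further investigated in \cite{dinesen,byrne}, where it is described by $q$-polymatroids and gives rise to access structures on subspaces. All of these works start from a pair of codes and study its leakage. To the best of our knowledge, the inverse question has not been considered: \emph{which functions are leakage functions, and what packet length does a given one require?}

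The question only becomes rich for $\F_q$-linear pairs. For an $\F_{q^m}$-linear pair, for instance, the coding vectors on which a single link leaks information always form the difference of two subspaces. Nor is it answered by classical secret sharing, even though the worst-case share size of linear schemes for $n$ parties is now known to be $2^{n/2+o(n)}$ for one-bit secrets \cite{nir}, and $2^{\Theta(n)}$ per symbol for long secrets \cite{khazaei}. There are about $q^{n^2/4}$ subspaces, but a chain of them has length at most $n$, so it is not clear whether the exponent for long messages should be linear or quadratic in $n$.

In this work, we show that it is nearly quadratic in every fixed characteristic. Section II contains the preliminaries, and the results are arranged as follows. Throughout, the leakage is prescribed for all adversaries with at most $\mu$ links.

In Section III, we express the minimum packet length as the cost of a factorization through rank support spaces. In Section IV, we prove that every nonzero monotone integer function vanishing at zero is a leakage function. For one-symbol messages, we find the worst-case exponent $\mu(n-\mu)/2+O(\mu+\log n)$ of the packet length when $\mu\le n/3$. For larger $\mu$ our bounds do not meet; for $\mu=n$ their leading terms are $n^2/8$ and $4n^2/27$. In Section V, we prove that $O(n^6q^{\mu^2/4+1})$ packet symbols per message symbol suffice for long messages. In Section VI, we prove the main result (Theorem \ref{th main}): in fixed characteristic, $2^{\mu^{2-o(1)}}$ packet symbols per message symbol can be necessary for linear pairs. This remains true, per symbol of gap, if we only ask authorized adversaries to learn more than unauthorized ones. Finally, in Section VII, we compare these bounds with RGMWs and with classical secret sharing.

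\section{Leakage functions of linear coset coding schemes}

\subsection{Notation}

Let $q$ be a power of a prime $p$. Vectors are rows, $\bu\cdot\bw$ is the usual inner product, $\be_i$ is a unit vector and $[a]=\{1,\ldots,a\}$. We write $\Row(A)$ and $\Rk(A)$ for the row space and the rank of a matrix, and $A\circ B$ for the entrywise product. Duals in $\F_q^{m\times n}$ refer to $\langle C,D\rangle={\rm Trace}(CD^T)$. The rank support space of a subspace $\cL\subseteq\F_q^n$ is
$$\cV_\cL=\{V\in\F_q^{m\times n}\mid \Row(V)\subseteq\cL\},$$
and it satisfies $\cV_\cL^\perp=\cV_{\cL^\perp}$ \cite[Proposition 1]{source}. The number of $k$-dimensional subspaces of $\F_q^n$ is at most $4q^{k(n-k)}$, and it is larger than $q^{k(n-k)}$ if $0<k<n$.

\subsection{Information leakage}

Consider linear codes $\cC_2\subsetneqq\cC_1\subseteq\F_q^{m\times n}$ and a surjective linear map $\sigma:\cC_1\to\F_q^\ell$ with kernel $\cC_2$. A uniform message in $\F_q^\ell$ is encoded as a uniformly chosen preimage $C$, whose $n$ columns are the packets. An adversary listening to $\mu$ links sees $CB^T$, for some $B\in\F_q^{\mu\times n}$. By \cite[Proposition 4]{source}, the mutual information between the message and $CB^T$, in $q$-ary units, is the value at $\cL=\Row(B)$ of the \emph{leakage function}
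\begin{equation}\label{eq leakage}
\begin{split}
\Lambda(\cL)&=\dim(\cC_2^\perp\cap\cV_\cL)-\dim(\cC_1^\perp\cap\cV_\cL)\\
&=\ell-\dim\sigma(\cC_1\cap\cV_{\cL^\perp}).
\end{split}
\end{equation}
The second equality follows by taking duals.

\subsection{Leakage patterns}

\begin{definition}[\textbf{Patterns and access structures}]
Let $1\le\mu\le n$. A leakage pattern of order $\mu$ is a nonzero integer function $\lambda$ on the subspaces of $\F_q^n$ of dimension at most $\mu$, such that $\lambda(\{0\})=0$ and $\lambda(\cL)\le\lambda(\cL')$ whenever $\cL\subseteq\cL'$. A pattern with maximum $1$ is called an access structure.
\end{definition}

For $\mu=n$, the latter are the perfect access structures of \cite{dinesen}.

\begin{definition}[\textbf{Minimum packet length}]
A nested linear code pair realizes $\lambda$ if $\ell=\max\lambda$ and $\Lambda(\cL)=\lambda(\cL)$ whenever $\dim(\cL)\le\mu$. We denote by $\pl(\lambda)$ the least $m$ for which such a pair exists in $\F_q^{m\times n}$.
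\end{definition}

Thus, for an access structure $f$, a pair realizing $\ell f$ reveals a message of $\ell$ symbols completely where $f=1$, and hides it perfectly where $f=0$.

Placing the codewords of one pair on top of those of another adds packet lengths, message lengths and leakage functions. Hence, if $f_r$ denotes the indicator function of $\lambda\ge r$, then
\begin{equation}\label{eq levels}
\pl(N\lambda)\le\sum_{r=1}^{\max\lambda}\pl(Nf_r),
\end{equation}
for all $N\ge1$. This reduces upper bounds to access structures.

\section{Packet lengths and factorizations through rank support spaces}

The following definition adapts the description of span programs in \cite{gal} to rank support spaces.

\begin{definition}[\textbf{Cost}]
Let $\fA$ and $\fB$ be families of subspaces of $\F_q^n$, and let $M:\fA\times\fB\to\F_q^{N\times N}$. We define $\cost(M)$ as the least $m$ (or $\infty$ if there is none) for which there are $m\times n$ matrices $D_i(\cU)\in\cV_\cU$ and $E_j(\cW)\in\cV_{\cW^\perp}$ with
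$$M(\cU,\cW)_{i,j}=\langle D_i(\cU),E_j(\cW)\rangle,$$
for all $i,j\in[N]$, $\cU\in\fA$ and $\cW\in\fB$.
\end{definition}

\begin{proposition}\label{prop cost}
Given an access structure $f$, $\pl(\ell f)$ is the cost of the constant function $I_\ell$ on $f^{-1}(1)\times f^{-1}(0)$.
\end{proposition}
\begin{proof}
Take a pair realizing $\ell f$, and use (\ref{eq leakage}). If $f(\cW)=0$, there are $E_j(\cW)\in\cC_1\cap\cV_{\cW^\perp}$ with $\sigma(E_j(\cW))=\be_j$. If $f(\cU)=1$, the $i$-th component of $\sigma$ vanishes on $\cC_1\cap\cV_\cU^\perp$, so it extends to a linear form vanishing on $\cV_\cU^\perp$. This form is $\langle D_i(\cU),\cdot\rangle$ for some $D_i(\cU)\in\cV_\cU$.

Conversely, given such matrices, let $\cC_1$ be the span of all the $E_j(\cW)$. The map $\sigma(C)=(\langle D_i(\cU),C\rangle)_{i}$ on $\cC_1$ does not depend on $\cU$, because it sends every $E_j(\cW)$ to $\be_j$. It vanishes on each $\cC_1\cap\cV_{\cU^\perp}$ and maps each $\cC_1\cap\cV_{\cW^\perp}$ onto $\F_q^\ell$. Take $\cC_2=\ker(\sigma)$.
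\end{proof}

The next rules follow directly from the definition:
\begin{enumerate}
\item[(R1)] $\cost(M+M')\le\cost(M)+\cost(M')$. If $\fA\times\fB$ is partitioned into product sets, then the cost of $M$ is at most the sum of the costs of its restrictions.
\item[(R2)] The cost does not increase if $M$ is multiplied by a matrix $P(\cU)$ on the left and a matrix $Q(\cW)$ on the right.
\item[(R3)] If $\bu(\cU)\in\cU$ and $\bw(\cW)\in\cW^\perp$, then $(\bu(\cU)\cdot\bw(\cW))I_N$ has cost at most $N$.
\item[(R4)] The cost of $I_N$ is unchanged by a change of basis of $\F_q^n$, and by replacing every $(\cU,\cW)$ by $(\cW^\perp,\cU^\perp)$.
\end{enumerate}

We say that $(\fA,\fB)$ is \emph{separated} if no member of $\fA$ is contained in a member of $\fB$. We call $\fB$ \emph{systematic} of dimension $d$ if each $\cW\in\fB$ has a generator matrix $G_\cW=(I_d\mid *)$. In that case, $\pi$ denotes the projection onto the first $d$ coordinates, and we define $\bw_h(\cW)$, for $h\in[n]$, by
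\begin{equation}\label{eq checks}
\bu\cdot\bw_h(\cW)=(\bu-\pi(\bu)G_\cW)_h,\quad \bu\in\F_q^n.
\end{equation}
These vectors span $\cW^\perp$. Each $\bw_h(\cW)$ depends only on the $h$-th column of $G_\cW$ and is supported on $[d]\cup\{h\}$.

\begin{lemma}\label{lemma charts}
The following hold:
\begin{enumerate}
\item Every family of $d$-dimensional subspaces of $\F_q^n$ can be partitioned into at most $3n^2$ families, each of which is systematic after a change of basis.
\item If $\fB$ is systematic and $\pi$ is injective on no member of $\fA$, then $\cost(I_N)\le nN$ on $\fA\times\fB$.
\end{enumerate}
\end{lemma}
\begin{proof}
A random linear map $\F_q^n\to\F_q^d$ fails to be bijective on a given $d$-dimensional subspace with probability
$$1-\prod_{i=1}^d(1-q^{-i})\le\min\left\{\frac34,\frac1{q-1}\right\}\le q^{-1/3}.$$
There are fewer than $q^{n^2}$ such subspaces, so some list of $3n^2$ maps contains a bijective one for each of them. This proves item 1.

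For item 2, choose $h(\cU)\in[n]$ and $\bu(\cU)\in\cU\cap\ker(\pi)$ whose coordinate $h(\cU)$ is $1$. Then $\bu(\cU)\cdot\bw_{h(\cU)}(\cW)=1$ by (\ref{eq checks}). Partition $\fA$ according to $h(\cU)$ and use (R3).
\end{proof}

\section{Realizing all leakage patterns}

\subsection{Separating two dimensions}

The next construction splits the coordinates into two parts, as in the square-root protocols for conditional disclosure of secrets \cite{gkw}. It is a counterpart for subspaces of Nir's bound \cite{nir}, which motivated it.

\begin{proposition}\label{prop two levels}
Let $(\fA,\fB)$ be separated, with members of dimensions $k$ and $d$, respectively, where $1\le k\le d$ and $k+d\le n$. Then the constant $1$ has cost at most $18n^3q^{\varepsilon(k,d)+k}$ on $\fA\times\fB$, where
$$\varepsilon(k,d)=\frac{kd(n-k)}{k+d}.$$
\end{proposition}
\begin{proof}
Assume first that $\fB$ is systematic and that $\pi$ is injective on every member of $\fA$. Let $t=\lfloor k(n-k)/(k+d)\rfloor$. Since $k(n-k)\le d(n-d)$, we have $t\le n-d$.

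Denote by $\alpha=\alpha(\cU)$ the projection of $\cU$ onto the first $n-t$ coordinates, and by $\beta=\beta(\cW)\in\F_q^{d\times t}$ the last $t$ columns of $G_\cW$. Define
$$\cH=\{(\bv,\pi(\bv)\beta)\mid\bv\in\alpha\}\subseteq\F_q^n,$$
and let $\chi(\cU,\cW)$ be $1$ if $\cH\in\fA$, and $0$ otherwise. We bound the costs of $1-\chi$ and $\chi$.

Fix $\beta$. Then $\chi$ depends only on $\cU$, and the vectors $\bw_h(\cW)$ with $h>n-t$ are constant. If $\chi=0$, then $\cH\ne\cU$, so there are $\bu\in\cU$ and $h>n-t$ with $\bu\cdot\bw_h=1$. Partitioning according to $h$, we see that $1-\chi$ has cost at most $t$ for this $\beta$. Hence
$$\cost(1-\chi)\le tq^{dt}\le nq^{\varepsilon(k,d)}.$$

Now fix $\alpha$ and a basis $\bv_1,\ldots,\bv_k$ of it, and let $\bu_i(\cU)\in\cU$ be the vector projecting to $\bv_i$. Then $\chi$ depends only on $\cW$. If $\chi=1$, then $\cH\not\subseteq\cW$, so there are $i$ and $h$ with
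$$(\bv_i,\pi(\bv_i)\beta)\cdot\bw_h(\cW)\ne0.$$
By (\ref{eq checks}), $h\le n-t$. Thus $\bw_h(\cW)$ is supported on $[n-t]$, and the displayed product equals $\bu_i(\cU)\cdot\bw_h(\cW)$ for every $\cU$ with projection $\alpha$. Rescaling $\bw_h(\cW)$ and partitioning according to $i$, we see that $\chi$ has cost at most $k$ for this $\alpha$. Hence
$$\cost(\chi)\le4kq^{k(n-t-k)}\le4nq^{\varepsilon(k,d)+k}.$$

In the general case, Lemma \ref{lemma charts} gives the bound $3n^2(n+5nq^{\varepsilon(k,d)+k})$, and the result follows.
\end{proof}

\subsection{Upper and lower bounds on the packet length}

\begin{theorem}[\textbf{All patterns occur}]\label{th upper}
Every leakage pattern $\lambda$ of order $\mu$, with maximum $\ell$, is realized by a nested linear code pair, and
$$\pl(\lambda)\le18\,\ell\,n^5q^{4n^2/27+n/2}.$$
If $\mu\le n/3$, then
$$\pl(\lambda)\le18\,\ell\,n^5q^{\mu(n-\mu)/2+\mu}.$$
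\end{theorem}
\begin{proof}
By (\ref{eq levels}) and Proposition \ref{prop cost}, it suffices to bound the cost of $1$ on $f^{-1}(1)\times f^{-1}(0)$ for an access structure $f$. Partition this set according to the dimensions $1\le k\le n$ and $0\le d\le n-1$, which gives at most $n^2$ separated pairs.

If $k>d$, the cost is at most $3n^3$ by Lemma \ref{lemma charts}. If $k\le d$, we may assume that $k+d\le n$ by (R4), and Proposition \ref{prop two levels} applies. Then $k\le n/2$ and, since $\varepsilon$ increases with $d$,
$$\varepsilon(k,d)\le\varepsilon(k,n-k)=k(n-k)^2/n\le4n^2/27.$$
If $k\le d\le\mu\le n/3$, then $\varepsilon(k,d)\le\varepsilon(k,\mu)$ and
$$\frac{\mu(n-\mu)}2-\varepsilon(k,\mu)=\frac{\mu(\mu-k)(n-\mu-2k)}{2(k+\mu)}\ge0,$$
which gives the second bound.
\end{proof}

The usual counting argument gives a converse for one-symbol messages.

\begin{proposition}\label{prop counting}
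Let $n\ge2$ and $\nu=\min\{\mu,\lfloor n/2\rfloor\}$. Some access structure $f$ of order $\mu$ satisfies
$$\pl(f)\ge\frac{q^{\nu(n-\nu)/2}}{n\sqrt{\log_2q}}.$$
\end{proposition}
\begin{proof}
Distinct nonempty families of $\nu$-dimensional subspaces generate distinct access structures, so there are at least $2^{q^{\nu(n-\nu)}}$ of these. Appending zero rows, we may realize all of them with $m=\max_f\pl(f)$. A pair with $\ell=1$ is determined by one matrix in $\cC_1\setminus\cC_2$ and $mn-1$ matrices spanning $\cC_2$. Hence $q^{(mn)^2}\ge2^{q^{\nu(n-\nu)}}$.
\end{proof}

\begin{corollary}
If $\mu\le n/3$ and $f$ ranges over the access structures of order $\mu$, then
$$\log_q\max_f\pl(f)=\frac{\mu(n-\mu)}2+O(\mu+\log n),$$
with an absolute implied constant.
\end{corollary}

\section{Packet lengths for long messages}

In this section, we show that the exponential dependence on $n$ disappears for long messages, and only a dependence on $\mu$ remains in the exponent. The idea of treating all functions of the input simultaneously comes from the amortized protocols of \cite{aarv,aa}.

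\begin{lemma}\label{lemma amortized}
Let $x:\fA\to\F_q^K$ and $y:\fB\to\F_q^K$ have disjoint images. Assume that each coordinate of $x(\cU)-y(\cW)$ has the form $\bu(\cU)\cdot\bw(\cW)$, as in (R3). Then $\cost(I_N)\le4qKN$ for $N=q^{q^K}$.
\end{lemma}
\begin{proof}
Index rows and columns by the functions $h:\F_q^K\to\F_q$. For $z\in\F_q^K$, let $\Pi_z$ be the diagonal matrix with entries $h(z)$, and let $T_z$ be the permutation matrix of $h\mapsto h(\cdot-z)$. Then $T_zT_{z'}=T_{z+z'}$ and $\Pi_z=T_z\Pi_0T_{-z}$.

Let $g$ be the indicator function of the image of $x$, and let $\Phi$ be the permutation matrix of $h\mapsto h+g$. Then $\Phi^{-1}\Pi_z\Phi=\Pi_z+g(z)I_N$. Writing $x=x(\cU)$, $y=y(\cW)$ and $\Theta=T_{y-x}-I_N$, we obtain
\begin{align*}
I_N&=\Phi^{-1}(\Pi_x-\Pi_y)\Phi-(\Pi_x-\Pi_y),\\
\Pi_x-\Pi_y&=T_x(\Pi_0\Theta-\Theta\Pi_0)T_{-y}.
\end{align*}
Hence $\cost(I_N)\le4\cost(\Theta)$, by (R1) and (R2). If $z_{<t}$ denotes $z$ with the coordinates $t,\ldots,K$ set to zero, then
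$$\Theta=\sum_{t=1}^KT_{-x_{<t}}\left(T_{(y_t-x_t)\be_t}-I_N\right)T_{y_{<t}}.$$
The middle factor vanishes when $x_t=y_t$. So, for each of the $q$ values of $x_t$, it is $x_t-y_t$ times a matrix depending only on $\cW$. Therefore $\cost(\Theta)\le qKN$.
\end{proof}

\begin{theorem}[\textbf{Upper bound for long messages}]\label{th long}
Let $N=q^{q^{n^2}}$. Every leakage pattern $\lambda$ of order $\mu$, with maximum $\ell$, satisfies
$$\frac{\pl(N\lambda)}{N\ell}\le51\,n^6q^{\mu^2/4+1}.$$
\end{theorem}
\begin{proof}
Again, it suffices to treat an access structure $f$. By Lemma \ref{lemma charts}, $f^{-1}(0)$ splits into at most $3n^3$ families, each systematic of some dimension $d\le\min\{\mu,n-1\}$ in a suitable basis. Fix one of them. The spaces in $f^{-1}(1)$ on which $\pi$ is not injective contribute at most $nN$ to the cost. Partition the others according to $\pi(\cU)\subseteq\F_q^d$, which takes at most $4nq^{\mu^2/4}$ values.

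For each value, fix a basis of it. Let the rows of $x(\cU)$ and $y(\cW)$ be the preimages of this basis in $\cU$ and $\cW$, respectively, padded with zero rows to size $n\times n$. The images of $x$ and $y$ are disjoint, since $\cU\not\subseteq\cW$. By (\ref{eq checks}), the $(i,h)$ entry of $x(\cU)-y(\cW)$ is the product of the $i$-th row of $x(\cU)$ with $\bw_h(\cW)$. So Lemma \ref{lemma amortized} applies with $K=n^2$, and the total cost is at most $3n^3(n+16n^3q^{\mu^2/4+1})N$.
\end{proof}

\section{A lower bound for all message lengths}

Counting gives nothing for long messages, because the number of pairs grows with $m$ while the number of access structures does not. In this section, we prove that the exponent $\mu^2$ in Theorem \ref{th long} is nevertheless nearly optimal.

\begin{theorem}[\textbf{Lower bound for long messages}]\label{th main}
There is an absolute constant $c$ with the following property. Let $q$ be a power of a prime $p$, let $\mu$ be sufficiently large in terms of $p$, and let $n\ge\mu$. Then there is an access structure $f$ of order $\mu$ on $\F_q^n$ such that, for every $\ell\ge1$,
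$$\log_2\frac{\pl(\ell f)}{\ell}\ge\frac{\mu^2}{2^{c\sqrt{\log_2\mu}}}.$$
\end{theorem}

An inclusion $\cU\subseteq\cW$ is the vanishing of a whole matrix of inner products. We will place $\mu^{2-o(1)}$ equations of an unsatisfiable system in entries of that matrix. The remaining entries cannot be made zero, so we attach free variables to them, and we show that in characteristic $p$ this does not destroy the lower bound.

\subsection{A rank bound}

The next result is the rank method of Razborov and G\'al \cite{razborov,gal} in our setting. For classical schemes, its validity for long secrets is shown in \cite{khazaei}; see also \cite{beimel}.

\begin{proposition}\label{prop rank}
Let $f$ be an access structure, and let $\cU_x\in f^{-1}(1)$ and $\cW_y\in f^{-1}(0)$ be indexed by finite sets. Let the vectors $\bu_i(x)$ span $\cU_x$, let the vectors $\bw_j(y)$ span $\cW_y^\perp$, and define the matrices $R_{i,j}=(\bu_i(x)\cdot\bw_j(y))_{x,y}$. Then, for every matrix $\Gamma$ of the same size,
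$$\ell\Rk(\Gamma)\le\pl(\ell f)\sum_{i,j}\Rk(\Gamma\circ R_{i,j}).$$
\end{proposition}
\begin{proof}
Let $m=\pl(\ell f)$. Expand the rows of the matrices given by Proposition \ref{prop cost} in the vectors $\bu_i(x)$ and $\bw_j(y)$. The coefficients form $\ell\times m$ matrices $P_i(x)$ and $m\times\ell$ matrices $Q_j(y)$ with
$$I_\ell=\sum_{i,j}R_{i,j}(x,y)P_i(x)Q_j(y).$$
If $P_i$ and $Q_j$ are the block diagonal matrices with these blocks, then
$$\Gamma\otimes I_\ell=\sum_{i,j}P_i\left((\Gamma\circ R_{i,j})\otimes I_m\right)Q_j,$$
and we conclude by taking ranks.
\end{proof}

\subsection{Two known results}

The \emph{system} of a 3-CNF formula in the variables $\xi_1,\ldots,\xi_v$ consists of the polynomials $\xi_i(1-\xi_i)$ and, for each clause, the product of three factors $\xi_i$ or $1-\xi_i$ that vanishes at a Boolean point exactly when the clause is satisfied. If the formula is unsatisfiable, its system has no common zero in $\F_p^v$. We use the following consequence of the linear lower bound on the polynomial calculus degree of random 3-CNF formulas.

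\begin{proposition}[\textbf{Alekhnovich and Razborov \cite{ar}}]\label{prop ar}
For every prime $p$ there are $\Delta,\delta>0$ such that, for all large $v$, some unsatisfiable 3-CNF formula in $v$ variables has a system $\{F_e\}$ of at most $\Delta v$ polynomials for which there is no identity $\sum_eG_eF_e=1$ in $\F_p[\xi]$ with all $\deg(G_e)\le\delta v$.
\end{proposition}

\begin{proposition}[\textbf{Behrend \cite{behrend}}]\label{prop behrend}
There is a constant $c_0$ such that, for all large $a$, some set $S\subseteq[a]$ with $|S|\ge a2^{-c_0\sqrt{\log_2a}}$ contains no solution of $s'+s''=2s$ other than $s'=s''=s$.
\end{proposition}

As in the lifting theorem of Pitassi and Robere \cite{pr}, the matrix $\Gamma$ will come from the dual of the degree bound. The degree of a function on $\F_p^v$ is that of its reduced polynomial, in which all exponents are at most $p-1$.

\begin{lemma}\label{lemma design}
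For the system in Proposition \ref{prop ar} and $\tau=\lfloor\delta v\rfloor-1$, there is a function $\gamma:\F_p^v\to\F_p$ with $\sum_\xi\gamma(\xi)=1$ such that every function $\gamma F_e$ has degree less than $(p-1)v-\tau$.
\end{lemma}
\begin{proof}
Suppose that $\sum_eG_eF_e=1$ as functions on $\F_p^v$, with all $\deg(G_e)\le\tau$. The difference of the two sides has degree at most $\tau+3$ and vanishes on $\{0,1\}^v$. So it is a combination of the $\xi_i(1-\xi_i)$ with coefficients of degree at most $\tau+1$, contradicting Proposition \ref{prop ar}. By linear algebra, there is then $\gamma$ with $\sum_\xi\gamma(\xi)=1$ and
$$\sum_\xi\gamma(\xi)F_e(\xi)G(\xi)=0,$$
for all $e$ and all $G$ of degree at most $\tau$.

If $\gamma F_e\neq0$, let $\prod_i\xi_i^{b_i}$ be a monomial of largest degree in its reduced polynomial, and let $G=\prod_i\xi_i^{p-1-b_i}$. The sum of $\zeta^b$ over $\zeta\in\F_p$ is $0$ for $0\le b<p-1$, and $-1$ for $b=p-1$. Every other monomial of $\gamma F_e$ has some exponent smaller than the corresponding $b_i$. Thus the displayed sum is nonzero for this $G$, which forces $\deg(G)>\tau$.
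\end{proof}

\subsection{The access structure}

Let $a=\lfloor\mu/20\rfloor$, take $S$ as in Proposition \ref{prop behrend}, and let $v=\lfloor a|S|/\Delta\rfloor$. Adding zero polynomials if needed, we index the system of Proposition \ref{prop ar} as $F_{i,s}$, for $(i,s)\in[a]\times S$. Expanding its at most three factors, we write
$$F_{i,s}(x+y)=\varphi_{i,s}(x)\cdot\psi_{i,s}(y),$$
where $\varphi_{i,s}$ and $\psi_{i,s}$ are vectors of $8$ polynomials over $\F_p$ of degree at most $3$.

We arrange these vectors along the triangles of the Ruzsa--Szemer\'edi graph \cite{rs}. For $i\in[a]$, $h\in[2a]$ and $j\in[3a]$, define vectors $X_{i,h}(x)$ and $Y_{h,j}(y)$ of length $8$ by
$$X_{i,i+s}=\varphi_{i,s},\qquad Y_{i+s,i+2s}=\psi_{i,s},$$
for $(i,s)\in[a]\times S$, and let all the others be zero. Call the positions $(i,i+2s)$ \emph{selected}, and let $J$ be the set of the other positions in $[a]\times[3a]$. We extend vectors in $\F_p^J$ by zeros at the selected positions.

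For $x,y\in\F_p^v$ and $z,z'\in\F_p^J$, define
\begin{align*}
\bu_i(x,z)&=\left(\be_i,\ (z_{i,j})_{j\in[3a]},\ (X_{i,h}(x))_{h\in[2a]}\right),\\
\bw_j(y,z')&=\left((z'_{i,j})_{i\in[a]},\ \be_j,\ (Y_{h,j}(y))_{h\in[2a]}\right).
\end{align*}
The three blocks have lengths $a$, $3a$ and $16a$. We identify $\F_q^{20a}$ with the span of the first $20a$ unit vectors of $\F_q^n$. Let $\cU_{x,z}$ be the span of the $\bu_i(x,z)$, and let $\cW_{y,z'}$ be the space of vectors in $\F_q^{20a}$ orthogonal to all the $\bw_j(y,z')$. The products $R_{i,j}=\bu_i(x,z)\cdot\bw_j(y,z')$ are
\begin{equation}\label{eq products}
R_{i,j}=z_{i,j}+z'_{i,j}+\sum_hX_{i,h}(x)\cdot Y_{h,j}(y).
\end{equation}

\begin{lemma}\label{lemma selected}
At a selected position, $R_{i,i+2s}=F_{i,s}(x+y)$. In particular, no $\cU_{x,z}$ is contained in any $\cW_{y,z'}$.
\end{lemma}
\begin{proof}
A nonzero term of the sum in (\ref{eq products}) requires $h-i\in S$ and $i+2s-h\in S$. These two numbers add up to $2s$, so $h=i+s$. The second claim holds because the system has no common zero in $\F_p^v$.
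\end{proof}

Define $f(\cL)=1$ if $\cL$ contains some $\cU_{x,z}$, and $f(\cL)=0$ otherwise. All the previous spaces have dimension at most $\mu$, and $f(\cW_{y,z'})=0$ by Lemma \ref{lemma selected}.

\subsection{Proof of the lower bound}

Let $\Gamma$ be the square matrix of size $L=p^{v+|J|}$, with rows indexed by $(x,z)$ and columns by $(y,z')$, whose entries are
\begin{equation}\label{eq gamma}
\gamma(x+y)\prod_{(i,j)\in J}\left(1-R_{i,j}^{\,p-1}\right).
\end{equation}
The product is $1$ if all the $R_{i,j}$ with $(i,j)\in J$ vanish, and $0$ otherwise.

\begin{lemma}\label{lemma invertible}
The matrix $\Gamma$ is invertible.
\end{lemma}
\begin{proof}
For a finite $\F_p$-vector space $V$, let $\mathcal{R}_V$ be the commutative ring of the matrices $\sum_{b\in V}\theta(b)T_b$, where $\theta(b)\in\F_p$ and $T_b$ is now the permutation matrix of the translation of $V$ by $b$. The sum of the coefficients is a ring homomorphism $\mathcal{R}_V\to\F_p$. Moreover,
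$$\Big(\sum_b\theta(b)T_b\Big)^p=\Big(\sum_b\theta(b)\Big)I,$$
so an element is a unit whenever its coefficient sum is nonzero.

Relabel the columns of $\Gamma$ by $z'\mapsto-z'$. By (\ref{eq products}) and (\ref{eq gamma}), its block at $(x,y)$ is then $\gamma(x+y)$ times a translation matrix of $V=\F_p^J$. So $\Gamma$ is a matrix over $\mathcal{R}_V$, and the coefficient sum of its determinant over this ring is $\det(\gamma(x+y))_{x,y}$. After relabelling $y\mapsto-y$, the latter matrix is $\sum_b\gamma(b)T_b$ for $V=\F_p^v$, and it is invertible because $\sum_b\gamma(b)=1$. Hence the determinant of $\Gamma$ is a unit.
\end{proof}

The next proof is the argument of Croot, Lev and Pach \cite{clp}, with weights on the variables.

\begin{lemma}\label{lemma clp}
If $(i,j)\in J$, then $\Gamma\circ R_{i,j}=0$. If $(i,j)$ is selected, then
$$\Rk(\Gamma\circ R_{i,j})\le2L\exp\left(-\frac{\tau^2}{216\,p^2a^2}\right).$$
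\end{lemma}
\begin{proof}
The first claim is clear from (\ref{eq gamma}). For $j=i+2s$, Lemma \ref{lemma selected} shows that the entries of $\Gamma\circ R_{i,j}$ are given by (\ref{eq gamma}) with $\gamma$ replaced by $\gamma F_{i,s}$.

Give weight $1$ to the variables in $x$ and $y$, and weight $6$ to those in $z$ and $z'$. Each polynomial (\ref{eq products}) has weighted degree at most $6$. By Lemma \ref{lemma design}, our entries are then the values of a polynomial of weighted degree at most $\omega-\tau$, where
$$\omega=(p-1)(v+6|J|).$$
Reducing the exponents below $p$ does not increase this degree. In each monomial, either the part in $(x,z)$ or the part in $(y,z')$ has weighted degree at most $(\omega-\tau)/2$. Grouping the monomials by such a part, each group is a matrix of rank at most one. So the rank is at most twice the number of reduced monomials in $(x,z)$ of weighted degree at most $(\omega-\tau)/2$.

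There are $L$ reduced monomials in $(x,z)$. The weighted degree of a uniformly chosen one has mean $\omega/2$. It is a sum of independent variables, $v$ of them in $[0,p-1]$ and $|J|$ of them in $[0,6(p-1)]$. By Hoeffding's inequality, it is at most $(\omega-\tau)/2$ with probability at most
$$\exp\left(-\frac{\tau^2}{2(p-1)^2(v+36|J|)}\right).$$
Finally, $v\le a|S|$ and $|J|=3a^2-a|S|$, so $v+36|J|\le108a^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th main}]
The space $\cW_{y,z'}^\perp$ is spanned by the $\bw_j(y,z')$ and the last $n-20a$ unit vectors, and the latter are orthogonal to every $\bu_i(x,z)$. There are at most $a^2$ selected positions, and ranks over $\F_p$ and $\F_q$ agree. Thus Proposition \ref{prop rank} and Lemmas \ref{lemma invertible} and \ref{lemma clp} give
$$\frac{\pl(\ell f)}{\ell}\ge\frac1{2a^2}\exp\left(\frac{\tau^2}{216\,p^2a^2}\right).$$
For large $a$ we have $\tau\ge\delta a|S|/(2\Delta)$. Hence the argument of the exponential is at least
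$$c_p|S|^2\ge c_p\,a^2\,2^{-2c_0\sqrt{\log_2a}},$$
where $c_p>0$ depends only on $p$. The result follows with $c=2c_0+1$.
\end{proof}

\subsection{Imperfect schemes}

The obstruction does not come from asking for perfect secrecy or complete recovery.

\begin{corollary}\label{cor gap}
Let $f$ be the access structure constructed for Theorem \ref{th main}. Assume that a nested linear code pair in $\F_q^{m\times n}$ has $\Lambda\ge r_1$ on $f^{-1}(1)$ and $\Lambda\le r_0$ on $f^{-1}(0)$, for integers $r_1>r_0$. Then
$$\log_2\frac m{r_1-r_0}\ge\frac{\mu^2}{2^{c\sqrt{\log_2\mu}}}.$$
\end{corollary}
\begin{proof}
Extend the codes and the finitely many subspaces in the domain of $f$ to an algebraic closure $\mathbb{K}$ of $\F_q$. By (\ref{eq leakage}), $\mathcal{N}_\cL=\sigma(\cC_1\cap\cV_{\cL^\perp})$ has codimension $\Lambda(\cL)$ in $\mathbb{K}^\ell$. Generic subspaces $\mathcal{A}_0\subseteq\mathcal{A}_1\subseteq\mathbb{K}^\ell$ of dimensions $r_0$ and $r_1$ therefore satisfy $\mathcal{A}_1\cap\mathcal{N}_\cU=\{0\}$ if $f(\cU)=1$, and $\mathcal{A}_0+\mathcal{N}_\cW=\mathbb{K}^\ell$ if $f(\cW)=0$. The second condition implies $\mathcal{A}_0+(\mathcal{A}_1\cap\mathcal{N}_\cW)=\mathcal{A}_1$.

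Hence the pair $\sigma^{-1}(\mathcal{A}_0)\subsetneqq\sigma^{-1}(\mathcal{A}_1)$ realizes $(r_1-r_0)f$ on these subspaces. The proofs of Propositions \ref{prop cost} and \ref{prop rank} hold unchanged over $\mathbb{K}$, so the same matrix $\Gamma$ gives the bound.
\end{proof}

\section{Relation with generalized weights and classical secret sharing}

\subsection{RGMWs do not determine the packet length}

By \cite[Theorem 3]{source}, the $r$-th RGMW of the dual pair is the least dimension of a subspace $\cL$ with $\Lambda(\cL)\ge r$. For a pair realizing the pattern $\ell f$ of Section VI, all $\ell$ of these weights equal $a$. The same weights are obtained, for $\ell=m\ge n$, from nested Gabidulin codes of dimensions $m(a-1)$ and $ma$, whose leakage is $\ell$ if $\dim(\cL)\ge a$ and $0$ otherwise. Thus, in fixed characteristic, the minimum packet lengths of two patterns with the same RGMWs can differ by a factor $2^{n^{2-o(1)}}$.

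\subsection{Comparison with known bounds}

The general bound on the information ratio in \cite[Proposition 2]{dinesen} gives $\pl(\ell f)\ge\ell$. Better bounds follow from classical secret sharing. On the coordinate subspaces of $\F_q^\mu$, a pair realizing $\ell f$ is a linear scheme for $\mu$ parties, whose shares are the first $\mu$ packets. The results of \cite{pr} for $\ell=1$, and of \cite{khazaei} for all $\ell$, then give access structures with $\pl(\ell f)/\ell\ge2^{\Omega(\mu)}$. By \cite{nir}, no bound obtained in this way can exceed $2^{\lceil\mu/2\rceil-1}+1$. Theorem \ref{th main} nearly squares the exponent.

In the other direction, sharing the message separately for each minimal authorized subspace, as in \cite{isn}, gives packet length about $q^{\mu(n-\mu)}$ for $\mu\le n/2$, and about $q^{n^2/4}$ in general. Theorem \ref{th upper} halves the leading term of the first exponent for $\mu\le n/3$, which is optimal, and lowers the second to $4n^2/27$.

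\begin{remark}
Two gaps remain. We do not know whether the exponent in Proposition \ref{prop counting} is the true one for $\mu>n/3$, nor whether the factor $2^{c\sqrt{\log_2\mu}}$ can be removed from Theorem \ref{th main}. Also, our lower bounds concern linear pairs only, and say nothing about nonlinear coset coding schemes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ahlswede}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{ar}
M.~Alekhnovich and A.~A. Razborov, ``Lower bounds for polynomial calculus: Non-binomial case,'' in \emph{Proc. FOCS}, 2001.

\bibitem{aa}
B.~Applebaum and B.~Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.

\bibitem{aarv}
B.~Applebaum, B.~Arkis, P.~Raykov, and P.~N. Vasudevan, ``Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations,'' in \emph{Proc. CRYPTO}, 2017.

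\bibitem{behrend}
F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, 1946.

\bibitem{beimel}
A.~Beimel, A.~Ben-Efraim, C.~Padr\'o, and I.~Tyomkin, ``Multi-linear secret-sharing schemes,'' in \emph{Proc. TCC}, 2014.

\bibitem{byrne}
E.~Byrne, J.~V. Dinesen, R.~Freij-Hollanti, and C.~Hollanti, ``A $q$-polymatroid framework for information leakage in secure linear network coding,'' arXiv:2601.07567, 2026.

\bibitem{cai}
N.~Cai and R.~W. Yeung, ``Secure network coding,'' in \emph{Proc. ISIT}, 2002.

\bibitem{clp}
E.~Croot, V.~F. Lev, and P.~P. Pach, ``Progression-free sets in $\mathbb{Z}_4^n$ are exponentially small,'' \emph{Ann. of Math.}, vol.~185, 2017.

\bibitem{dinesen}
J.~V. Dinesen, E.~Byrne, R.~Freij-Hollanti, and C.~Hollanti, ``Secret sharing in the rank metric,'' in \emph{Proc. ISIT}, 2025, arXiv:2504.18294.

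\bibitem{gal}
A.~G\'al, ``A characterization of span program size and improved lower bounds for monotone span programs,'' \emph{Comput. Complexity}, vol.~10, 2001.

\bibitem{gkw}
R.~Gay, I.~Kerenidis, and H.~Wee, ``Communication complexity of conditional disclosure of secrets and attribute-based encryption,'' in \emph{Proc. CRYPTO}, 2015.

\bibitem{isn}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987.

\bibitem{khazaei}
S.~Khazaei, ``Rank measures and exponential lower bounds for multilinear secret sharing,'' Cryptology ePrint Archive, Paper 2026/1769, 2026.

\bibitem{kurihara}
J.~Kurihara, R.~Matsumoto, and T.~Uyematsu, ``Relative generalized rank weight of linear codes and its applications to network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{source}
U.~Mart\'inez-Pe\~nas and R.~Matsumoto, ``Unifying notions of generalized weights for universal security on wire-tap networks,'' in \emph{Proc. Allerton Conf.}, 2016, arXiv:1607.01263.

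\bibitem{extended}
U.~Mart\'inez-Pe\~nas and R.~Matsumoto, ``Relative generalized matrix weights of matrix codes for universal security on wire-tap networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{nir}
O.~Nir, ``Resolving the worst-case complexity of linear secret sharing,'' Cryptology ePrint Archive, Paper 2026/1667, 2026.

\bibitem{pr}
T.~Pitassi and R.~Robere, ``Lifting Nullstellensatz to monotone span programs over any field,'' in \emph{Proc. STOC}, 2018.

\bibitem{razborov}
A.~A. Razborov, ``Applications of matrix methods to the theory of lower bounds in computational complexity,'' \emph{Combinatorica}, vol.~10, 1990.

\bibitem{rs}
I.~Z. Ruzsa and E.~Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' in \emph{Combinatorics (Keszthely, 1976)}, vol.~II, 1978.

\bibitem{silva}
D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

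\end{thebibliography}

\end{document}
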